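\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Continuous consistent transformations of belief functions:\\ a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A belief function may be called consistent when its focal elements have a common point (non-empty core), or when it never supports both a proposition and its negation. The two conditions differ. Between them lies $k$-consistency, which asks that any $k$ focal elements intersect. We determine which of these conditions can be enforced by a transformation that depends continuously on the evidence and stays close to it. On a frame of $n$ elements, with the $L_\infty$ distance between belief values, the best approximation ratio of a continuous transformation to $k$-consistency is $2^{(1+o(1))(n-k)}$ as $n-k\to\infty$. For non-empty core we give, in closed form, an exact best approximation with the optimal Lipschitz constant $2$. A dichotomy follows for all notions of consistency that lie between the two conditions and are preserved by weakening and by disjunctive chaining: in this distance, non-empty core has ratio $1$, and every other notion has ratio $2^{(1+o(1))n}$. The obstruction is topological. We also bound the ratio for the other $L_p$ norms on belief values, and compute it exactly for $L_p$ norms on the masses of proper subsets.
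\end{abstract}

\end{frontmatter}

\section{Introduction}

A belief function (b.f.) \cite{shafer} obtained by pooling several sources often supports propositions that cannot all be true. Cuzzolin \cite{cuzzolin} proposed to handle it like an inconsistent knowledge base, and to repair it before drawing conclusions. The repair replaces the b.f.\ with a nearest consistent one, and he studied these nearest points for the $L_1$, $L_2$ and $L_\infty$ norms on mass values and on belief values. Two questions lie behind this programme.

\emph{Which belief functions are consistent?} In \cite{cuzzolin} they are those with non-empty core. Theorem 2 of that paper justifies the choice by asserting that these are exactly the b.f.s which never give positive belief to both a proposition and its negation. Only one direction is true. The b.f.\ on $\{x,y,z\}$ with masses
\begin{equation}\label{eq:triangle}
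m(x,y)=m(y,z)=m(x,z)=1/3
\end{equation}
has empty core, yet supports no pair of complementary propositions. The difference between pairwise and joint intersection of focal elements is discussed by Destercke and Burger \cite{destercke}, and Pichon, Jousselme and Ben Abdallah \cite{pichon} study the hierarchy in between. Freedom from contradiction therefore does not single out non-empty core, and it remains to be seen whether anything else does.

\emph{Can the repair be made stable?} The consistent b.f.s do not form a convex set, so a nearest one can jump when the evidence changes slightly. Masses are elicited or estimated with error. It is therefore natural to insist on a continuous transformation, and to ask how much accuracy this costs. Lipschitz continuity of combination rules has been studied by Klein \cite{klein}. In approximation theory, Kainen, K\r{u}rkov\'a and Vogt \cite{kainen} and Tsar'kov \cite{tsarkov} give general conditions governing the existence of continuous best and near-best approximations. To our knowledge, the loss has not been quantified for any class of consistent b.f.s.

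\emph{Contribution and outline.} We show that the second question answers the first. Measure distances by the largest difference between belief values, on a frame of $n$ elements. Non-empty core can then be restored continuously at no loss. For every other notion of consistency satisfying the three axioms of Definition \ref{def:notion}, the best continuous repair loses a factor $2^{(1+o(1))n}$ in the worst case (Theorem \ref{the:dichotomy}). This follows from a bound, sharp to leading order in the exponent, for the whole hierarchy (Theorem \ref{the:main}).

Section \ref{sec:theory} gives the definitions and states these results. Section \ref{sec:mass} solves the problem in the mass space, where no exponential loss occurs. Section \ref{sec:belief} treats the belief space. There we construct the optimal transformation for non-empty core, prove Theorem \ref{the:main}, and show that the unavoidable errors can be of constant size. Section \ref{sec:discussion} compares the outcomes. Some proofs are placed in the Appendix.

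\section{Theory: notions of consistency and their transformations}\label{sec:theory}

\subsection{Belief functions and doubt}

Let $\Theta$ be a frame with $n\geq2$ elements. A b.f.\ $b$ is given by masses $m_b(A)\geq0$, $A\subseteq\Theta$, with sum $1$ and $m_b(\emptyset)=0$, through $b(A)=\sum_{B\subseteq A}m_b(B)$. Its plausibility is $pl_b(A)=1-b(A^c)$. The sets of positive mass are its \emph{focal elements}, and their intersection is its \emph{core}. We say that $b$ \emph{supports} $A$ if $b(A)>0$. We write $\B$ for the simplex of all b.f.s on $\Theta$, and $\CS$ for those with non-empty core.

The complement of a focal element is called a \emph{co-focal set}. The \emph{doubt}
\[
\bar b(T)=b(T^c)=\sum_{X\supseteq T}m_b(X^c)
\]
is the total mass of the co-focal sets containing $T$.

For $1\leq p\leq\infty$, the distance $\|b-c\|_p$ in the \emph{belief space} is the $L_p$ norm of the vector $(b(A)-c(A))_{A\subseteq\Theta}$, or equally of $\bar b-\bar c$. The distance in the \emph{mass space} is the $L_p$ norm of $(m_b(A)-m_c(A))_{A\subsetneq\Theta}$. The mass of $\Theta$ is left out, as in the main representation used in \cite[Section 3]{cuzzolin}. We set $1/\infty=0$ and $t_+=\max(t,0)$.

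\subsection{Notions of consistency}

\begin{definition}[see \cite{pichon}]
For $k\geq2$, a b.f.\ is \emph{$k$-consistent} if any $k$ of its focal elements, not necessarily distinct, have a common point. The set of such b.f.s is denoted by $\K_k$.
\end{definition}

Equivalently, no $k$ supported propositions are contradictory, or no $k$ co-focal sets cover $\Theta$. Thus $\K_2$ consists of the b.f.s which never support both $A$ and $A^c$, while $\K_k=\CS$ when $k\geq n$.

These classes can be characterized by axioms. Let $b_0$ be a b.f.\ on a frame $\Omega$, and for each $\omega\in\Omega$ let $b_\omega$ be a b.f.\ on $\Theta$, held conditionally on $\omega$. Smets' disjunctive rule \cite{smets} \emph{chains} them into the b.f.
\begin{equation}\label{eq:chain}
b(A)=\sum_{B\subseteq\Omega}m_{b_0}(B)\prod_{\omega\in B}b_\omega(A).
\end{equation}

\begin{definition}\label{def:notion}
A \emph{notion of consistency} is a class $\K$ of b.f.s on arbitrary finite frames with the following properties.
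\begin{itemize}
\item[(C1)] On every frame, $\CS\subseteq\K\subseteq\K_2$.
\item[(C2)] (Weakening.) If $b\in\K$, and a b.f.\ $b'$ on the same frame supports only propositions supported by $b$, then $b'\in\K$.
\item[(C3)] (Chaining.) If $b_0$ and all the $b_\omega$ belong to $\K$, then so does (\ref{eq:chain}).
\end{itemize}
\end{definition}

\begin{theorem}\label{the:classification}
The notions of consistency are exactly $\K_2,\K_3,\dots$ and $\CS$.
\end{theorem}

This is a translation of one branch of Post's classification of closed classes of Boolean functions \cite{post}. The Appendix gives a short proof, using the near-unanimity argument of Baker and Pixley \cite{baker}.

\subsection{The price of continuity}

\begin{definition}
Fix a frame and a distance. A \emph{transformation} onto $\K$ is a map $cs:\B\to\K$ which fixes every member of $\K$. It has \emph{ratio} $L$ if
\[
\dist(b,cs[b])\leq L\,\dist(b,\K)\qquad\text{for all }b\in\B.
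\]
The \emph{price of continuity} of $\K$ is the infimum of the ratios of its continuous transformations. The price of $\K_k$ for the $L_p$ norm in the belief space is denoted by $\Lambda_p(n,k)$.
\end{definition}

Without continuity, ratio $1$ is always attainable. An $L$-Lipschitz transformation has ratio $L+1$, so lower bounds on the price also bound Lipschitz constants from below.

\subsubsection{Binary example}

On $\Theta=\{x,y\}$ a b.f.\ is a point $(u,v)=(m_b(x),m_b(y))$ of a triangle, and $\CS$ is the union of the two sides on which $uv=0$. For finite $p$, a nearest consistent point is found by erasing the smaller coordinate, an operation which jumps across the diagonal. The map $(u,v)\mapsto((u-v)_+,(v-u)_+)$ is continuous and has ratio $2^{1/p}$.

\subsection{The dichotomy}

\begin{theorem}\label{the:main}
There is an absolute constant $C$ with the following property. Let $2\leq k\leq n$ and $1\leq p\leq\infty$, and put $j=n-k$ and $E=C\sqrt{j+1}\,\log_2(j+2)$. Then
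\[
\max\Big\{(k-1)^{1/p},\ 2^{\max(1/2,\,1-1/p)\,j-E}\Big\}\ \leq\ \Lambda_p(n,k)\ \leq\ n^{1/p}\,2^{(1+1/p)\,j+E}.
\]
In particular,
\[
\big|\log_2\Lambda_\infty(n,k)-(n-k)\big|\leq E.
\]
Moreover, $\Lambda_p(n,n)=n^{1/p}$.
\end{theorem}

\begin{theorem}\label{the:dichotomy}
Let $\K$ satisfy (C1)--(C3), and use the $L_\infty$ norm in the belief space.
\begin{enumerate}
\item If $\K=\CS$, then on every frame there is a $2$-Lipschitz transformation onto $\K$ with ratio $1$.
\item Otherwise, the price of continuity of $\K$ on frames of $n$ elements is $2^{n+O(\sqrt n\log n)}$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

The first part is proved in Theorem \ref{the:explicit}. The second follows from Theorems \ref{the:classification} and \ref{the:main}, since $\K=\K_k$ for a fixed $k$.

\section{Calculation: continuous transformation in the mass space}\label{sec:mass}

A first obstruction comes from Brouwer's theorem and applies in both spaces.

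\begin{lemma}\label{lem:brouwer}
Let $2\leq k\leq n$. The $L_p$ price of $\K_k$ in the mass space is at least $k^{1/p}$. Also, $\Lambda_p(n,k)\geq(k-1)^{1/p}$ and $\Lambda_p(n,n)\geq n^{1/p}$.
\end{lemma}

\emph{Proof.} Partition $\Theta$ into non-empty sets $X_1,\dots,X_k$, of which the first $k-1$ are singletons. For a probability vector $v$, let $b_v$ give mass $v_i$ to $X_i^c$. Put $c_v=cs[b_v]$, where $cs$ is a continuous transformation onto $\K_k$.

The vector $(\bar c_v(X_i))_{i\leq k}$ is non-negative, and has a zero coordinate by $k$-consistency. It equals $v$ on the boundary of the simplex, where $b_v$ has non-empty core. If it never vanished, dividing it by its sum would retract the simplex onto its boundary. Hence it vanishes at some interior point $v$.

For this $v$, the distance from $b_v$ to $c_v$ is at least $\|v\|_p$ in both spaces. On the other hand, moving a single mass $v_i$ to $\Theta$ makes the core non-empty. This costs $v_i$ in the mass space, and also in the belief space if $X_i$ is a singleton. Choosing the smallest eligible $v_i$ gives the three bounds. \hfill$\Box$

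\begin{theorem}\label{the:mass}
For $2\leq k\leq n$ and $1\leq p\leq\infty$, the $L_p$ price of continuity of $\K_k$ in the mass space is exactly $k^{1/p}$.
\end{theorem}

\emph{Proof.} Let $c\in\K_k$ be nearest to $b$, at distance $d$. For $p=\infty$, replace each $m_b(A)$, $A\neq\Theta$, by $(m_b(A)-d)_+$ and give the remainder to $\Theta$. The surviving proper subsets are focal for $c$, so this is a continuous transformation with ratio $1$.

For finite $p$ we use the covering procedure of Bar-Yehuda and Even \cite{baryehuda}. A \emph{conflict} is a family of at most $k$ non-empty proper subsets with empty intersection. Start from $w(A)=m_b(A)^p$. Go through the conflicts $F$ in a fixed order, each time subtracting $y_F=\min_{A\in F}w(A)$ from $w$ on all members of $F$. Finally, give mass $w(A)^{1/p}$ to each $A\neq\Theta$ and the remainder to $\Theta$.

The result is $k$-consistent and continuous in $b$. Since $(s-t)^p\leq s^p-t^p$ for $s\geq t\geq0$, the $p$-th power of its distance from $b$ is at most $k\sum_Fy_F$. Every conflict contains a set which is not focal for $c$, so
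\[
\sum_Fy_F\leq\sum_{A\neq\Theta:\ m_c(A)=0}m_b(A)^p\leq d^p.
\]
The ratio is thus at most $k^{1/p}$, matching Lemma \ref{lem:brouwer}. \hfill$\Box$

\section{Calculation: continuous transformation in the belief space}\label{sec:belief}

For $Z\subseteq\Theta$, let $b^Z$ be obtained by moving the mass of each set $A$ to $A\cup Z$. For a singleton $Z$ this is the focussed transformation of Dubois and Prade \cite{dubois}. The operation sets $\bar b(T)$ to zero when $T$ meets $Z$, and leaves the other doubts unchanged.

Every b.f.\ whose core contains $x$ has zero doubt on the sets containing $x$. Hence $d_x(b)=\|b-b^{\{x\}}\|_p$ is the distance from $b$ to those b.f.s, as shown in \cite{cuzzolin} for $p=1,2,\infty$. We also have
\begin{equation}\label{eq:focus}
\|b-b^Z\|_p\leq n^{1/p}\max_{x\in Z}d_x(b),\qquad\|b^Z-c^Z\|_p\leq\|b-c\|_p,
\end{equation}
where an empty maximum is $0$.

\subsection{An optimal transformation for non-empty core}

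For $p=\infty$ we have $d_x(b)=\bar b(x)=1-pl_b(x)$. For $A\neq\Theta$, define
\begin{equation}\label{eq:explicit}
cs_*[b](A)=b(A)\;\frac{\max_{x\in\Theta}pl_b(x)-\max_{x\notin A}pl_b(x)}{1-\max_{x\notin A}pl_b(x)},
\end{equation}
with value $0$ if the denominator vanishes. Set $cs_*[b](\Theta)=1$.

\begin{theorem}\label{the:explicit}
For every $b$, the function $cs_*[b]$ is a b.f.\ with non-empty core, and is nearest to $b$ in $\|\cdot\|_\infty$ among such b.f.s. The map $cs_*$ is $2$-Lipschitz for this norm. No transformation onto $\CS$ has a smaller Lipschitz constant for it.
\end{theorem}

\emph{Proof.} For $T\neq\emptyset$ put $\mu(T)=\min_{x\in T}\bar b(x)$, and let $d=\mu(\Theta)=\dist(b,\CS)$. Both $\bar b(T)$ and $d$ are at most $\mu(T)$. Formula (\ref{eq:explicit}) assigns to $T$ the doubt $F(\bar b(T),d,\mu(T))$, where
\[
F(u,d,\mu)=u\,(1-d/\mu),\qquad F(0,0,0)=0.
\]
If $d=0$, then $cs_*[b]=b$. If $d>0$, let $U$ be uniform on $(0,1]$ and put $Z=\{x:\bar b(x)\leq d/U\}$. This random set always contains the most plausible elements, and it misses $T$ with probability $1-d/\mu(T)$. Hence $cs_*[b]$ is the expectation of $b^Z$, and is a b.f.\ with non-empty core. Its error at $T$ is $d\,\bar b(T)/\mu(T)\leq d$.

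The function $F$ is continuous on the convex cone $0\leq u,d\leq\mu$. Away from the apex, the absolute values of its partial derivatives sum to
\[
(1-d/\mu)+u/\mu+ud/\mu^2\leq2.
\]
Each of its three arguments is a $1$-Lipschitz function of $b$, so $cs_*$ is $2$-Lipschitz.

Finally, let $cs$ be any continuous transformation onto $\CS$. Move $b$ along the segment between the b.f.s with all their mass on $\{x\}$ and on $\{x\}^c$. For $c=cs[b]$, the difference $c(\{x\})-c(\{x\}^c)$ goes from $1$ to $-1$. Where it vanishes, both terms vanish, because $c\in\CS$. There $c$ is at distance $1$ from both endpoints, which are fixed by $cs$, while $b$ is within $1/2$ of one of them. \hfill$\Box$

\subsubsection{A ternary example}

The running example of \cite{cuzzolin} has $m_b(x)=0.2$, $m_b(y)=0.1$, $m_b(x,y)=0.4$ and $m_b(y,z)=0.3$. The doubts of $x,y,z$ are $0.4$, $0.2$, $0.7$. So $Z$ equals $\{y\}$, $\{x,y\}$ or $\Theta$, with probabilities $1/2$, $3/14$ and $2/7$. The masses of $cs_*[b]$ are
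\[
m(y)=0.05,\quad m(x,y)=0.45,\quad m(y,z)=0.15,\quad m(\Theta)=0.35.
\]
Its distance from $b$ is $0.2$, the least possible.

\subsection{The upper bound for $k$-consistency}

Write $d(b)=\dist(b,\K_k)$ for the norm $\|\cdot\|_p$. The next lemma is the partition of unity argument familiar from selection theory \cite{michael}.

\begin{lemma}\label{lem:glue}
Suppose that each $b\notin\K_k$ is assigned a family $\G(b)$ of subsets of $\Theta$ such that:
\begin{itemize}
\item[(a)] no $k$ members of $\G(b)$, repetitions allowed, cover $\Theta$;
\item[(b)] for each $T$, the set of $b$ with $T\in\G(b)$ is open in $\B\setminus\K_k$;
\item[(c)] some b.f.\ $c_b$ with all its co-focal sets in $\G(b)$ has $\|b-c_b\|_p\leq L\,d(b)$.
\end{itemize}
Then $\Lambda_p(n,k)\leq L$.
\end{lemma}

\emph{Proof.} Fix $L'>L$. Each $a\notin\K_k$ has a neighbourhood in which the co-focal sets of $c_a$ lie in $\G(b)$ and $\|b-c_a\|_p<L'd(b)$. Take a locally finite partition of unity $(\phi_a)$ on $\B\setminus\K_k$ subordinate to these neighbourhoods. Put $cs[b]=\sum_a\phi_a(b)c_a$ there, and $cs[b]=b$ on $\K_k$. By (a), the values lie in $\K_k$. By convexity of the norm, the ratio is at most $L'$. Continuity at $c\in\K_k$ follows from $\|cs[b]-c\|_p\leq(L'+1)\|b-c\|_p$. \hfill$\Box$

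We also need to know that a $k$-consistent b.f.\ with empty core has a simple structure when $n-k$ is small.

\begin{lemma}\label{lem:kernel}
Let $c\in\K_k$ have empty core, so that $j=n-k\geq1$. There is a set $W\subseteq\Theta$ such that every co-focal set of $c$ has at most one point outside $W$, and at most
\[
K=2^{j+\sqrt j}(2j+1)^{\lceil\sqrt j\rceil}
\]
subsets $P$ of $W$ have $\bar c(P)>0$.
\end{lemma}

\emph{Proof of the upper bounds in Theorem \ref{the:main}.} Fix $0<\eta\leq1$. For $b\notin\K_k$ write $d=d(b)$, and let $c\in\K_k$ be nearest to $b$. Put
\[
Z=\{x:d_x(b)\leq(1+\eta)d\}.
\]
Call $b$ \emph{nearly focussed} if $\min_xd_x(b)<(1+\eta)d$. Call a set $T$ \emph{heavy} if it is empty or $\bar b(T)>d$, and \emph{light} otherwise. Subsets of heavy sets are heavy. A heavy set has $\bar c(T)>0$, and a light one has $\bar c(T)\leq2d$.

If $b$ is nearly focussed, let $\G(b)$ consist of all sets disjoint from $Z$. Otherwise, let it consist of the heavy sets disjoint from $Z$. Membership is described by conjunctions and disjunctions of strict inequalities between continuous functions of $b$, so (b) holds. Condition (a) holds in the first case because $Z\neq\emptyset$. It holds in the second because each heavy set lies in a co-focal set of $c$.

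If $b$ is nearly focussed, then $b^Z$ satisfies (c) with $L=(1+\eta)n^{1/p}$, by (\ref{eq:focus}). For $k=n$ this case always occurs. Letting $\eta\to0$ gives $\Lambda_p(n,n)\leq n^{1/p}$.

If $b$ is not nearly focussed, then $c$ has empty core. Take $W$ from Lemma \ref{lem:kernel}. Replace each co-focal set $X$ of $c$ by the first heavy set in the list $X,\ X\cap W,\ \emptyset$, and call the resulting b.f.\ $c'$. The difference $\bar c(T)-\bar c'(T)$ is the mass of the sets $X\supseteq T$ whose replacement does not contain $T$. There are two possibilities.
\begin{itemize}
\item If $T\subseteq W$, each such $X$ has a light trace $P=X\cap W$.
\item If $T$ contains a point $y\notin W$, each such $X$ is itself light and has the form $P\cup\{y\}$ with $P\subseteq W$.
\end{itemize}
In either case there are at most $K$ choices of $P$, each accounting for mass at most $2d$. So $0\leq\bar c(T)-\bar c'(T)\leq2Kd$. At most $K(n+1)\leq2Kn$ sets have $\bar c(T)>0$, whence
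\[
\|c-c'\|_p\leq4K^{1+1/p}n^{1/p}d.
\]
The co-focal sets of $(c')^Z$ lie in $\G(b)$. By (\ref{eq:focus}),
\[
\|b-(c')^Z\|_p\leq\|b-b^Z\|_p+\|b-c\|_p+\|c-c'\|_p\leq7K^{1+1/p}n^{1/p}d.
\]
Lemma \ref{lem:glue} now applies, and $\log_2K=j+O(\sqrt j\log(j+2))$. \hfill$\Box$

\subsection{Spheres of $k$-consistent belief functions}\label{sec:spheres}

The exponential lower bound comes from a sphere of very high dimension inside $\K_k$. A continuous transformation must carry any deformation of this sphere back into $\K_k$. If the deformation lowers the dimension, the transformation is forced at some point to withdraw support from a whole family of propositions.

Split the frame into disjoint sets $\Omega$ and $D$ with $|D|=k-2$. A \emph{system of twins} consists of $N\geq2$ pairs of non-empty sets $A_i^+,A_i^-\subseteq\Omega$ such that $A_i^+\cap A_i^-=\emptyset$, while any two sets with different indices intersect. These are special cases of Bollob\'as' set-pair systems \cite{bollobas}.

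Fix $0<\lambda\leq1-|D|/(2k)$. Let $\Delta$ be the simplex of probability vectors $v=(v_i^+,v_i^-)_{i\leq N}$. For $v\in\Delta$, let $b_v$ give
\begin{itemize}
\item mass $\lambda v_i^\pm$ to $A_i^\pm\cup D$;
\item mass $1/(2k)$ to $\{y\}^c$ for each $y\in D$;
\item the remaining mass to $\Theta$.
\end{itemize}
Put $\Sigma=\{v\in\Delta:v_i^+v_i^-=0\text{ for all }i\}$. The map $\pi(v)=(v_i^+-v_i^-)_i$ is a homeomorphism from $\Sigma$ onto the unit $L_1$ sphere of $\mathbb R^N$.

For $v\in\Sigma$, the b.f.\ $b_v$ is $k$-consistent. Indeed, $k$ focal elements with empty intersection would have to include all the $k-2$ sets $\{y\}^c$. These contain $\Omega$, and the remaining two meet inside $\Omega$.

Call a homotopy $H:\Sigma\times[0,1]\to\Delta$ a \emph{collapse} if $H(v,0)=v$ and $H(v,1)=g(f(v))$, where $f$ maps $\Sigma$ continuously onto a compact polyhedron $Y$ of dimension less than $N-1$, and $g:Y\to\Delta$ is continuous.

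\begin{lemma}\label{lem:sphere}
Let $cs$ be a continuous transformation onto $\K_k$, and let $H$ be a collapse. For some $v$ in the image of $H$, the b.f.\ $c=cs[b_v]$ satisfies at least one of the following:
\begin{itemize}
\item[(i)] $D\neq\emptyset$ and $\|b_v-c\|_\infty\geq1/(2k)$;
\item[(ii)] $c$ supports none of the sets $A_i^\pm\cup D$.
\end{itemize}
\end{lemma}

\emph{Proof.} Define the continuous map $\Psi:\Delta\to\mathbb R^N$ by
\[
\Psi_i(v)=cs[b_v](A_i^+\cup D)-cs[b_v](A_i^-\cup D).
\]
No set in a system of twins contains another, since the smaller one would miss the twin of the larger. None equals $\Omega$. As $cs$ fixes $\K_k$, it follows that $\Psi=\lambda\pi$ on $\Sigma$.

Suppose that $\Psi$ has no zero on the image of $H$. Normalizing $\Psi\circ H$ gives a homotopy from $\pi$ to a map into the $(N-1)$-sphere which factors through $Y$. Any map from $Y$ to this sphere is null-homotopic, because $\dim Y<N-1$, whereas a homeomorphism of spheres is not \cite{hatcher}. Hence $\Psi(v)=0$ for some $v$ in the image of $H$.

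If $c(\{y\}^c)=0$ for some $y\in D$, then (i) holds. Otherwise $c$ supports all the sets $\{y\}^c$. By $k$-consistency, it cannot also support both $A_i^+\cup D$ and $A_i^-\cup D$. Their belief values are equal, so both vanish. \hfill$\Box$

Lower bounds pass to larger frames by refinement.

\begin{lemma}\label{lem:refine}
Let $cs'$ be a continuous transformation onto $\K_k$ on a frame of $n+1$ elements. There is a continuous transformation $cs$ onto $\K_k$ on $n$ elements such that every $b$ has an extension $b'$ with
\[
\dist(b',\K_k)\leq3^{1/p}\dist(b,\K_k),\qquad\|b'-cs'[b']\|_p\geq\|b-cs[b]\|_p.
\]
\end{lemma}

\subsection{The exponential lower bound}

Let $|\Omega|=2h$, and take as twins the complementary pairs of $h$-element subsets of $\Omega$. Then $N=\frac12\binom{2h}{h}$. We index the coordinates of $v\in\Delta$ by the corresponding co-focal sets $X\subset\Omega$, $|X|=h$, and write $v[T]=\sum_{X\supseteq T}v_X$. For non-empty $T\subseteq\Omega$ we have $\bar b_v(T)=\lambda v[T]$. The other doubts do not depend on $v$.

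Belief values are so insensitive to individual masses that this sphere can be collapsed almost without moving it.

\begin{lemma}\label{lem:thin}
Let $h\geq4$ and $s=\lceil2\sqrt h\,\rceil$. There is a collapse $H$ such that
\[
\|b_{H(v,t)}-b_v\|_\infty\leq\varepsilon:=4\lambda(2h)^s/N\qquad\text{for all }v\in\Sigma,\ t\in[0,1].
\]
\end{lemma}

\emph{Proof.} Note that $s\leq h$. We record one level of doubts, together with the large masses:
\[
f(v)=\Big(\big(v[T]\big)_{T\subseteq\Omega,\ |T|=h-s}\ ,\ \big((v_X-3/N)_+\big)_X\Big).
\]
The map $f$ is piecewise linear, so $Y=f(\Sigma)$ is a compact polyhedron. The number of coordinates in the first group is
\[
\binom{2h}{h-s}=2N\prod_{i=1}^s\Big(1-\frac s{h+i}\Big)\leq2Ne^{-s^2/(2h)}\leq2Ne^{-2}<N/3.
\]
At each point, fewer than $N/3$ coordinates of the second group are non-zero. Hence $Y$ lies in a finite union of subspaces of dimension less than $2N/3\leq N-1$.

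Suppose that $f(v)=f(w)$. For $|T|\leq h-s$ we have $v[T]=w[T]$, by the identity
\[
\sum_{T\subseteq T'\subseteq\Omega,\ |T'|=h-s}v[T']=\binom{h-|T|}{s}\,v[T].
\]
A larger set $T$ lies in at most $(2h)^s$ sets $X$, and $|v_X-w_X|\leq3/N$ for every $X$. Therefore $\|b_v-b_w\|_\infty\leq3\varepsilon/4$.

By compactness, there is $\delta>0$ such that $\|b_v-b_w\|_\infty<\varepsilon$ whenever $v,w\in\Sigma$ and $\|f(v)-f(w)\|_2<\delta$. Cover $Y$ by finitely many open balls of radius $\delta$ with centres $f(w_l)$, $w_l\in\Sigma$. Let $(\phi_l)$ be a subordinate partition of unity, and put
\[
g(y)=\sum_l\phi_l(y)w_l,\qquad H(v,t)=(1-t)v+t\,g(f(v)).
\]
Then $b_{H(v,t)}$ is a convex combination of b.f.s within $\varepsilon$ of $b_v$. \hfill$\Box$

Passing from a map with small fibres to a short homotopy is a classical device in the theory of widths; see \cite{gromov}.

\emph{Proof of the lower bounds in Theorem \ref{the:main}.} By Lemma \ref{lem:brouwer}, only the exponential bound remains. By Lemma \ref{lem:refine}, and by enlarging $C$, we may assume that $j$ is even and at least $6$. Take $2h=j+2$ and $\lambda=4^{-h}/(2k)$.

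Let $cs$ be a continuous transformation onto $\K_k$. Apply Lemma \ref{lem:sphere} to the collapse of Lemma \ref{lem:thin}, obtaining $v$ and $c=cs[b_v]$. At most $4^h$ doubts depend on $v$, and $N\geq4^h/(6h)$. Thus
\begin{equation}\label{eq:near}
d(b_v)\leq4^{h/p}\varepsilon\leq24\lambda h(2h)^s\,4^{-h(1-1/p)}.
\end{equation}
We claim that
\begin{equation}\label{eq:far}
\|b_v-c\|_p\geq\frac{\lambda}{3h^2}\max\big\{1,\ 2^h4^{-h(1-1/p)}\big\}.
\end{equation}
In case (i) of Lemma \ref{lem:sphere}, this follows from the choice of $\lambda$. In case (ii), every co-focal set of $c$ has at most $h-1$ points in $\Omega$. For $1\leq\ell\leq h-1$, consider the linear functional
\[
\Phi(b)=(\ell+1)\sum_{T\subseteq\Omega,\ |T|=\ell+1}\bar b(T)\;-\;(h-1-\ell)\sum_{T\subseteq\Omega,\ |T|=\ell}\bar b(T).
\]
A co-focal set with $t$ points in $\Omega$ contributes its mass times $\binom t\ell(t-h+1)$. Hence $\Phi(c)\leq0$, while $\Phi(b_v)=\lambda\binom h\ell$. The coefficients of $\Phi$ have absolute value at most $h$, so H\"older's inequality gives
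\[
\lambda\binom h\ell\leq h\left(\binom{2h}{\ell}+\binom{2h}{\ell+1}\right)^{1-1/p}\|b_v-c\|_p.
\]
For $\ell=1$, the sum of the two binomial coefficients is at most $3h^2$. For $\ell=\lfloor h/2\rfloor$ it is at most $4^h$, and $\binom h\ell\geq2^h/(h+1)$. These two choices prove (\ref{eq:far}).

By (\ref{eq:near}) and (\ref{eq:far}), any ratio of $cs$ is at least
\[
\frac{\max\{4^{h(1-1/p)},\,2^h\}}{72h^3(2h)^s}\ \geq\ 2^{\max(1/2,\,1-1/p)\,j-O(\sqrt j\log j)}.
\]
This completes the proof of Theorem \ref{the:main}. \hfill$\Box$

\subsection{Errors of constant size}

A large ratio could be harmless if it arose only when both errors were negligible. A different system of twins shows that this is not the case.

\begin{theorem}\label{the:absolute}
Let $k\geq2$, $r\geq1$ and $M\geq2$ be integers, and let $n\geq rM^2+k$. For every continuous transformation $cs$ onto $\K_k$ there is a b.f.\ $b$ such that, for the $L_\infty$ norm in the belief space,
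\[
\dist(b,\K_k)\leq\sqrt{n/M^r},\qquad\|b-cs[b]\|_\infty\geq\min\Big\{\frac1{2k},\frac1{33(r+1)}\Big\}.
\]
\end{theorem}

Fix $k$ and $r$, and take $M$ as large as allowed. Then $b$ is within $O(n^{1/2-r/4})$ of $k$-consistency, yet one of its belief values changes by an amount independent of $n$. Since $r$ is arbitrary, continuous transformations onto $\K_k$ cannot guarantee an error $O(n^a\dist(b,\K_k)^\gamma)$ for any constants $a$ and $\gamma>0$.

\subsection{Jousselme's distance}

The obstruction also affects Jousselme's distance \cite{jousselme},
\[
d_J(b,c)^2=\tfrac12(m_b-m_c)^{\top}J(m_b-m_c),\qquad J(A,B)=\frac{|A\cap B|}{|A\cup B|},
\]
where $A$ and $B$ range over the non-empty subsets of $\Theta$. The matrix $J$ is positive definite \cite{bouchard}.

\begin{theorem}\label{the:jousselme}
For even $n\geq4$, the price of continuity of $\K_2$ in the distance $d_J$ is at least $\binom n{n/2}^{1/2}/n$.
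\end{theorem}

\section{Discussion}\label{sec:discussion}

\subsection{Interpretation of the optimal transformation}

The $L_\infty$ solutions found in \cite{cuzzolin} form polytopes, which may contain functions with negative masses. Formula (\ref{eq:explicit}) always selects a genuine b.f.\ among the global solutions. It treats the elements of the frame symmetrically, needs no rule for breaking ties, and never increases a belief value.

When the core is empty, the proof of Theorem \ref{the:explicit} shows that $cs_*[b]$ is the disjunctive combination of $b$ with the consonant b.f.\ whose contour function is
\[
x\mapsto\frac{1-\max_ypl_b(y)}{1-pl_b(x)}.
\]
It focusses fully on the most plausible elements, and partly on their close rivals.

\subsection{Mass space versus belief space}

The results can be summarized as follows.
\begin{itemize}
\item In the mass space, the price is $k^{1/p}$. Weakening consistency never makes continuous repair harder.
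\item In the belief space, non-empty core has price $n^{1/p}$. Each step down the hierarchy doubles the $L_\infty$ price, to leading order.
\item For fixed $p$ and any $k=k(n)\leq n$, the belief space price stays bounded as $n\to\infty$ if and only if $p=\infty$ and $n-k$ is bounded.
\end{itemize}
The last statement gives a precise meaning to the affinity between non-empty core and the $L_\infty$ norm suggested in \cite{cuzzolin}.

\subsection{Scope}

The lower bounds concern deterministic transformations and worst-case inputs. They place no restriction on computation. For finite $p$, Theorem \ref{the:main} establishes exponential growth in $n-k$ but does not determine its rate. The dichotomy uses (C3), and we do not know whether non-empty core remains the only class with bounded $L_\infty$ price when that axiom is dropped.

\section{Conclusions}

Freedom from contradiction does not characterize the belief functions with non-empty core, but stability of repair does. Among the notions of consistency satisfying (C1)--(C3), non-empty core is the only one that can be restored continuously without an exponential loss in the $L_\infty$ accuracy of belief values. For this class no accuracy need be lost at all, and formula (\ref{eq:explicit}) attains the best possible error and the best possible Lipschitz constant together.

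\section*{Appendix}

\textbf{Proof of Theorem \ref{the:classification}.} The chained b.f.\ (\ref{eq:chain}) supports $A$ exactly when $b_0$ supports $\{\omega:b_\omega(A)>0\}$. Suppose that all the inputs are $k$-consistent and that the result supports $A_1,\dots,A_k$. Then some $b_\omega$ supports all of these sets, so they intersect. Hence $\K_k$ satisfies (C3), and it clearly satisfies (C1) and (C2). The same holds for $\CS=\bigcap_k\K_k$.

Conversely, let $\K$ satisfy (C1)--(C3). For $t\geq2$, let $u_t$ be the b.f.\ on $\{1,\dots,t\}$ with mass $1/t$ on each $\{i\}^c$. Suppose that some $b\in\K$ supports sets $A_1,\dots,A_t$ with empty intersection. For each point $x$ of its frame, choose $i(x)$ with $x\notin A_{i(x)}$. Chain $b$ with the b.f.s $b_x$ that put all their mass on $\{i(x)\}$. The result supports every $\{i\}^c$, so $u_t\in\K$ by (C3) and (C2).

If $\K\neq\CS$, there is therefore a least $k$ with $u_{k+1}\in\K$. By (C1) we have $k\geq2$. By minimality and the previous paragraph, $\K\subseteq\K_k$.

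We show that every $b\in\K_k$ lies in $\K$, by induction on its number of focal elements. If there are at most $k$, the core is non-empty. Otherwise choose distinct focal elements $A_1,\dots,A_{k+1}$. Let $b_i$ be obtained by deleting $A_i$ and renormalizing. By induction, $b_i\in\K$. Each focal element of $b$ is supported by all but at most one of the $b_i$. It is therefore supported by the result of chaining $u_{k+1}$ with $b_1,\dots,b_{k+1}$. By (C3) and (C2), $b\in\K$. \hfill$\Box$

\medskip
\textbf{Proof of Lemma \ref{lem:kernel}.} The family $\mathcal X=\{T:\bar c(T)>0\}$ is closed under taking subsets. It contains every singleton, because the core is empty.

Choose $T_1,T_2,\dots$ successively, each a largest member of $\mathcal X$ disjoint from its predecessors, for as long as it has at least two points. Together with the remaining singletons, these sets cover $\Theta$ by $n-\sum_i(|T_i|-1)$ members of $\mathcal X$. This number exceeds $k$, so $\sum_i(|T_i|-1)<j$.

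Let $W=\bigcup_iT_i$. Then $|W|\leq2j$. By the stopping rule, each member of $\mathcal X$ has at most one point outside $W$.

Put $s=\lceil\sqrt j\,\rceil$, and let $W_0$ be the union of the $T_i$ with more than $s$ points. These form an initial segment of the sequence, of length at most $j/s$. Hence $|W_0|\leq j+\sqrt j$. By the greedy choice, each member of $\mathcal X$ has at most $s$ points outside $W_0$. So at most $2^{|W_0|}(|W|+1)^s\leq K$ members of $\mathcal X$ lie in $W$. \hfill$\Box$

\medskip
\textbf{Proof of Lemma \ref{lem:refine}.} Regard the larger frame as $\Theta\cup\{x'\}$, where $x'$ is a copy of some $x\in\Theta$. Let $b^\uparrow$ add $x'$ to every focal element containing $x$. Let $c^\downarrow$ replace $x'$ by $x$ in every focal element. Both maps are affine and preserve $k$-consistency, and $(b^\uparrow)^\downarrow=b$.

The belief values of $c^\downarrow$ form a sublist of those of $c$, so $\downarrow$ does not increase distances. The belief values of $b^\uparrow$ are those of $b$, each repeated at most three times, so $\uparrow$ multiplies distances by at most $3^{1/p}$. Take $cs[b]=(cs'[b^\uparrow])^\downarrow$ and $b'=b^\uparrow$. \hfill$\Box$

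\medskip
\textbf{A collapse to a point.} The last two proofs use a collapse that exists for every system of twins. For $\sigma\in\mathbb R^N$ with $\|\sigma\|_1\leq1$, choose $\theta\in[0,1/N]$ so that the numbers $a_i=\max(|\sigma_i|,\theta)$ sum to $1$. This is possible by the intermediate value theorem. The vector $a$ is unique by monotonicity. It has a compact graph, so it depends continuously on $\sigma$. Define
\[
G(\sigma)_i^\pm=(a_i\pm\sigma_i)/2,\qquad H_0(v,t)=G\big((1-t)\pi(v)\big).
\]
Then $H_0(v,0)=v$ and $H_0(\cdot,1)$ is constant, so $H_0$ is a collapse.

Let $v$ lie in its image. Whenever $v_i^+v_i^->0$, we have $v_i^++v_i^-=a_i\leq1/N$. Independently for each such $i$, give the whole of $a_i$ to the sign $\pm$ with probability $v_i^\pm/a_i$. This \emph{rounding} produces a random $w\in\Sigma$ with mean $v$.

\medskip
\textbf{Proof of Theorem \ref{the:absolute}.} By Lemma \ref{lem:refine} with $p=\infty$, it suffices to prove the two inequalities for $n=rM(M-1)+k$.

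Let $\Omega$ consist of two points $z^+,z^-$ and $r$ disjoint \emph{blocks}, each an $M\times M$ array with its diagonal removed. For $i=(i_1,\dots,i_r)\in\{1,\dots,M\}^r$, let $A_i^+$ consist of $z^+$ and of row $i_l$ of block $l$, for every $l$. Define $A_i^-$ in the same way, using $z^-$ and columns. A row and a column of the same block meet exactly when their indices differ. So this is a system of $N=M^r$ twins.

Take $\lambda=1/2$, and let $v$ and $c$ be given by Lemma \ref{lem:sphere} for $H_0$. For the rounding $w$ of $v$, Hoeffding's inequality gives
\[
\Pr\big[\,|b_w(A)-b_v(A)|>\sqrt{n/N}\,\big]\leq2e^{-2n}\qquad\text{for each }A\subseteq\Theta.
\]
Since $2^{n+1}e^{-2n}<1$, we obtain $\dist(b_v,\K_k)\leq\sqrt{n/N}$. In case (i) of the lemma we are done, so assume (ii).

Put $\alpha=1/(r+1)$. For $R\subseteq\Theta$, let $\rho(R)$ be the number of rows it meets and $\nu(R)$ the number of blocks it misses. Define
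\[
F^+(R)=\mathbf 1[z^-\notin R]\,\Big((1-\alpha)^{\rho(R)}-(1-\alpha)^{r+1}-\alpha\,\nu(R)\Big).
\]
Define $F^-$ likewise, with $z^+$ and columns, and put $\Phi(b)=\sum_Rm_b(R)\,(F^+(R)+F^-(R))$.

The number $(1-\alpha)^{\rho(R)}$ is the probability that $R$ misses a random union of rows, each chosen independently with probability $\alpha$. Hence $F^+$ is a linear combination of indicators $\mathbf 1[R\cap T=\emptyset]$ whose coefficients have absolute sum at most $2+\alpha r\leq3$. The same holds for $F^-$. Therefore
\[
|\Phi(b_v)-\Phi(c)|\leq6\|b_v-c\|_\infty.
\]

Let $R$ be a focal element of $c$ with $z^-\notin R$. It lies in no $A_i^+\cup D$, so it meets two rows of some block. Thus $\rho(R)\geq r+1-\nu(R)$, and
\[
(1-\alpha)^{\rho(R)}\leq(1-\alpha)^{r+1-\nu(R)}\leq(1-\alpha)^{r+1}+\alpha\,\nu(R).
\]
So $F^+\leq0$ on the focal elements of $c$, and by symmetry $\Phi(c)\leq0$.

On each $A_i^\pm\cup D$, the sum $F^++F^-$ equals $\alpha(1-\alpha)^r\geq\alpha/e$. It vanishes on the other focal elements of $b_v$, which contain both $z^+$ and $z^-$. Hence $\Phi(b_v)\geq\alpha/(2e)$, and $\|b_v-c\|_\infty\geq\alpha/(12e)>\alpha/33$. \hfill$\Box$

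\medskip
\textbf{Proof of Theorem \ref{the:jousselme}.} Take $D=\emptyset$ and $\lambda=1$, and as twins the $N=\frac12\binom n{n/2}$ complementary pairs of $(n/2)$-element sets. For a continuous transformation onto $\K_2$, let $v$ and $c$ be given by Lemma \ref{lem:sphere} for $H_0$.

In the rounding of $v$, the amounts moved within the pairs are independent and centred, each with variance at most $1/(4N^2)$. Moving mass $t$ between two disjoint sets has $d_J$-length $|t|$. Hence the mean of $d_J(b_v,b_w)^2$ is at most $1/(4N)$, and $b_v$ is within $1/(2\sqrt N)$ of $\K_2$.

Since $D=\emptyset$, case (ii) holds, so every focal element of $c$ has at least $n/2+1$ points. The $J$-inner product of a mass vector $m$ with the unit mass on $\Theta$ is $\sum_Am(A)|A|/n$, and $J(\Theta,\Theta)=1$. The Cauchy--Schwarz inequality gives $\sqrt2\,d_J(b_v,c)\geq1/n$. The ratio is therefore at least $\sqrt{2N}/n$. \hfill$\Box$

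\end{document}
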